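# OPTIMAL ORDER FOR ITERATIONS WITH FEW DIVISIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A simple zero of a real analytic function $f$ is to be found by a rational iteration without memory. We ask what order can be reached if each step may use $n\ge2$ evaluations of $f$ or its derivatives and any number of additions, subtractions and multiplications, but only $d$ divisions. For $d\ge2$ the optimal order is shown to be exactly

$$\min\,(2^{n-1},\ 2^{n-1}-2^{n-2d}+4).$$

If no derivatives are used, the 4 is replaced by 2. For $d=1$ these orders are still attained, but our upper bound does not in general match them.

We also determine the least number of divisions with which the maximal order $2^{n-1}$ can be reached. For $n\ge3$ it is $\lceil n/2\rceil-1$, and without derivatives it is $\lfloor n/2\rfloor$.

## 1. INTRODUCTION

We study the number of divisions needed by a fast iteration for a simple zero of a scalar function $f$. Throughout, iterations are rational and without memory, and arithmetic is exact.

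Kung and Traub [74a] constructed iterations of order $2^{n-1}$ with $n$ evaluations and conjectured that no higher order is possible. Wozniakowski [76] proved this for Hermitian information, and Colbrook [26] proved it in general. (See also Castro Marín [26].) These bounds take no account of arithmetic. Estimates of the total arithmetic cost appear in Kung and Traub [74b]. For $n=2$, Kung and Traub [73] found the most efficient iterations when arithmetic is counted. They are Newton iteration and

$$(1.1)\qquad \psi(f)(x)=x-\frac{f^2(x)}{f(x+f(x))-f(x)} .$$

In the class they studied, the second evaluation point is a polynomial in the first value, and the new iterate is formed by a single quotient (their (2.1) and (2.2)). Thus every member of the class divides once. Order two cannot be reached without dividing (Lemma 5.1), unless something is remembered from step to step, such as the approximate reciprocal of $f'$ in Hald [75]. For larger $n$, clearing denominators in the usual iterations of order $2^{n-1}$ leaves $n-1$ divisions. How many are needed, and what is lost by using fewer? We know of no earlier work on this question.

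Let $P(n,d)$ be the optimal order with $n\ge2$ evaluations, of derivatives of any orders, and at most $d$ divisions. Let $P_0(n,d)$ be the optimal order when only $f$ itself is evaluated. Put

$$(1.2)\qquad Q(n,d)=\min(2^{n-1},\,2^{n-1}-2^{n-2d}+4),\qquad Q_0(n,d)=\min(2^{n-1},\,2^{n-1}-2^{n-2d}+2).$$

We show (Theorem 6.1) that

$$P(n,d)=Q(n,d),\qquad P_0(n,d)=Q_0(n,d)\qquad\text{for all } d\ge2 .$$

So about half of the usual divisions can be dropped at no loss of order, and each further division dropped roughly quadruples the loss.

For $d=1$ we prove

$$(1.3)\qquad Q(n,1)\le P(n,1)\le\max\,(Q(n,1),\ 7\cdot2^{n-4}),$$

and likewise for $P_0$ and $Q_0$. We leave the gap in (1.3) open. The bounds are enough to give the least number of divisions for order $2^{n-1}$ for every $n$. They also show that four evaluations and one division give order 8. With $n+1$ values of $f$, one division gives order $2^{n-1}+2$, which exceeds the order of every $n$-evaluation iteration.

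The iterations we construct use $O(n^4)$ other operations. We make no claim about their total efficiency or their numerical stability.

Section 2 contains the definitions and Section 3 an outline of the argument. The upper bounds are proved in Sections 4 and 5. The iterations which attain them are given in Section 6.

## 2. BASIC CONCEPTS

Let $D$ be the class of real analytic functions $f$ on an open interval which contains a zero $\alpha$ of $f$ and no zero of $f'$.

A *rational $n$-evaluation iteration* $\varphi$ is a straight-line program with input $x$ and output $\varphi(f)(x)$. Real constants and fixed rational functions of $x$ are free. Each instruction is either an arithmetic operation on earlier results or one of $n$ evaluations

$$y_j=f^{(k_j)}(z_j),\qquad j=1,\dots,n,$$

where $k_j\ge0$ is fixed and $z_j$ is an earlier result. There is one exit: if a value $f(z_j)$ is zero, the program returns $z_j$.

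For each $f\in D$ the program must be executable for all $x\ne\alpha$ near $\alpha$. Since the interval of $f$ may be shrunk at will, each $z_j$ tends to $\alpha$ with $x$. The *order* $p=p(\varphi)$ is the largest integer such that

$$\varphi(f)(x)-\alpha=O(|x-\alpha|^p)\qquad\text{for every } f\in D .$$

We consider only $p\ge1$. *Stage $j$* consists of the operations after the $j$th evaluation and before the next evaluation, or the output.

For the upper bounds we run $\varphi$ on a single function. Let $C$ be the field generated by the constants of the program. Choose real numbers $\alpha,c_1,c_2,\dots$, algebraically independent over $C$, such that

$$f(t)=\sum_{i\ge1}c_i(t-\alpha)^i$$

is entire. Put $e=x-\alpha$, $\kappa=C(\alpha,c_1,c_2,\dots)$ and $\mathcal O=\kappa[[e]]$. Every result of the program has a Laurent expansion in $\kappa((e))$.

Let $\nu(g)$, the *valuation* of $g$, be its order in $e$. The *residue* of $g\in\mathcal O$ is its class modulo $e$, that is, its constant term. We write $g\sim h$ if $\nu(g/h-1)>0$. The *level* of a point $z$ is $\nu(z-\alpha)$. Put

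$$v_j=\nu(z_j-\alpha)\ge1,\qquad S_j=v_1+\dots+v_j,\qquad K_j=C(x,y_1,\dots,y_j).$$

We may assume that $y_1=f(x)$. (Compare Theorem 4.1 of Kung and Traub [73].) Indeed, $x,f'(x),f''(x),\dots$ have algebraically independent residues, so a non-zero rational function of them over $C$ has valuation 0. Hence, until $f(x)$ has been evaluated, the only computable point of positive level is $x$. Since $p\ge1$, either $f(x)$ is evaluated at some time or the output is $x$. We ignore the latter case, in which $p=1$, and move the evaluation of $f(x)$ to the front.

Let $u=\sum b_i(t-\alpha)^i\in\mathcal O[t]$ satisfy $u(x)=0$. Define a continuous $C$-linear derivation $\partial_u$ of $\kappa((e))$ by

$$(2.1)\qquad \partial_u\alpha=-\frac{u(\alpha)}{c_1},\qquad \partial_ue=-\partial_u\alpha,\qquad \partial_uc_i=b_i+(i+1)c_{i+1}\,\partial_u\alpha .$$

It describes a change of $f$ in the direction $u$ with $x$ held fixed. Termwise differentiation gives, for $z$ of positive level,

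$$(2.2)\qquad \partial_ux=0,\qquad \partial_u\big(f^{(k)}(z)\big)=u^{(k)}(z)+f^{(k+1)}(z)\,\partial_uz .$$

Since $u(x)=0$ we have $\nu(\partial_ue)\ge1$, and therefore

$$(2.3)\qquad \nu(\partial_ug)\ge\nu(g)\qquad\text{for all } g .$$

## 3. OUTLINE OF THE PROOF

Suppose first that only $f$ is evaluated. Then $j$ values determine $\alpha$ to order at most $S_j$, so $v_{j+1}\le S_j$. Call $z_{j+1}$ *tight* if $v_{j+1}=S_j$. Order $2^{n-1}$ requires $z_3,\dots,z_n$ all to be tight.

The leading coefficient of the value $y_i$ at a tight point cannot be predicted from earlier data. After the next evaluation, the expansion of $\alpha$ contains a term in $y_{i+1}^2/y_i$, and no polynomial in the new values can replace it. So each tight point $z_i$ with $3\le i<n$ calls for a division in stage $i$ or stage $i+1$. One division serves at most two such points.

The alternative is to move $z_i$ away from the best available approximation by a known amount, lowering its level by one. Then $y_i$ can be predicted, and its reciprocal is given by a geometric series. This costs $2^{n-i}$ in the final order. It is therefore best to spend the divisions first and displace the later points.

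Derivatives complicate the upper bound. In Section 4 we show that if the order exceeds $\frac78\,2^{n-1}$, a derivative can occur only in the second evaluation and in the last. In Section 5 we count divisions. A derivative in the last place accounts for the difference between $Q$ and $Q_0$.

## 4. CHOICE OF EVALUATIONS

For $j\ge1$ let

$$M_j=\{u\in\mathcal O[t]:\ u^{(k_i)}(z_i)=0\text{ for } i\le j\},$$

and let $M_j^r$ consist of the members of $M_j$ divisible by $(t-\alpha)^r$. With $j$ understood, put

$$\sigma_r=\min_{u\in M_j^r}\nu\big(u^{(r)}(\alpha)\big),\qquad w_r(j)=\sigma_0+\dots+\sigma_{r-1}.$$

For $j<n$, let $\lambda u=u^{(k_{j+1})}(z_{j+1})$ and put

$$\ell_r=\min_{u\in M_j^r}\nu(\lambda u),\qquad \Delta_r=w_r(j+1)-w_r(j).$$

If $\lambda$ vanishes on $M_j$ then all $\Delta_r=0$. The bounds on $\Delta_r$ below are then trivial, so we exclude this case in the proofs.

The number $w_1(j)$ is a form of the order of information of Wozniakowski [75]. The number $w_r(j)$ is the least valuation at $\alpha$ of a Wronskian of $r$ members of $M_j$. The idea of controlling arbitrary evaluations by such Wronskians is due to Colbrook [26]. Our first lemma is an algebraic version of it.

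**Lemma 4.1**

1. If $u\in M_j$ then $\partial_u$ vanishes on $K_j$. Every element of $K_j$ has level at most $w_1(j)<\infty$.
2. $\Delta_r=\ell_r-\ell_0$, and $0\le\Delta_{r+1}-\Delta_r\le\sigma_{r+1}-\sigma_r+\sigma_0$.
3. If $j<n$ and $w_r(j)\le Ar+B$ for all $r\ge1$, then $p\le2^{n-j-1}(2A+B)$.

**Proof**

1\. By (2.2) and induction, $\partial_uz_i=\partial_uy_i=0$ for $i\le j$. For $g\in K_j$, (2.3) gives $\nu(g-\alpha)\le\nu(\partial_u\alpha)=\nu(u(\alpha))$. Now $M_j$ contains all multiples of $\prod_{i\le j}(t-z_i)^{k_i+1}$. So by induction on $j$, all $\sigma_r$ are finite and $z_{j+1}\ne\alpha$. In particular the exit is not taken for small $e\neq0$.

2\. Map $M_j$ into $\mathcal O^{r+1}$ by $u\mapsto(u(\alpha),\dots,u^{(r-1)}(\alpha),\lambda u)$. Taking the coordinates in this order, the cokernel has length $w_r(j)+\ell_r$. Taking the last coordinate first, it has length $\ell_0+w_r(j+1)$. Hence $\Delta_r=\ell_r-\ell_0$. Clearly $\ell_r\le\ell_{r+1}$.

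Choose $h\in M_j$ with $\nu(h(\alpha))=\sigma_0$, and let $\partial=\partial_h$ act on the coefficients of polynomials in $t$. It kills $z_1,\dots,z_{j+1}$, so it preserves $M_j$ and commutes with $\lambda$. Choose $u\in M_j^{r+1}$ attaining $\sigma_{r+1}$. Then

$$\partial u\in M_j^r,\qquad (\partial u)^{(r)}(\alpha)=-u^{(r+1)}(\alpha)\,\partial\alpha,\qquad \nu(\lambda\,\partial u)\ge\ell_{r+1}.$$

Thus $m=\sigma_{r+1}+\sigma_0-\sigma_r\ge0$, and for every $g\in M_j^r$ there is $b\in\mathcal O$ with $e^mg-b\,\partial u\in M_j^{r+1}$. Applying $\lambda$ gives $m+\ell_r\ge\ell_{r+1}$.

3\. Summing the inequalities of part 2 gives

$$w_r(j+1)\le w_{r+1}(j)+(r-1)w_1(j)\le(2A+B)r .$$

In the same way each further evaluation at most doubles this bound. Finally $p\le w_1(n)$ by part 1. ■

For $j=1$ all $\sigma_r$ equal 1, so the lemma contains the known bound $p\le2^{n-1}$.

For $j\ge2$ we say that $\varphi$ is *normal through $j$* if

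(i) $y_2=f(z_2)$ with $z_2\ne x$, or $y_2=f'(z_2)$;

(ii) $y_i=f(z_i)$ for $3\le i\le j$, and $1<v_3<\dots<v_j$.

Since $z_2\in C(x,y_1)$, we have $z_2-x=\theta e+O(e^2)$ with $\theta\in c_1C(\alpha)$. So $\theta$ is zero or transcendental. We shall use the following consequence several times.

(4.1) *A rational function over $\mathbb Q$ which is finite and non-zero at 0 is finite and non-zero at $\theta$.*

In particular $1+\theta\neq0$, so $v_1=v_2=1$.

**Lemma 4.2**

Let $\varphi$ be normal through $j$, and put $T(m)=\sum_{i\le j}\min(v_i,m)$.

1. Let $q$ be a product of monic linear factors whose zeros have level at least 2. Then $M_j$ contains a polynomial
$$U_j[q]=(t-x)(t-\gamma)(t-z_3)\cdots(t-z_j)\,q .$$
Here $\gamma$ may depend on $j$ and $q$, and the residue of $(\gamma-\alpha)/e$ is a rational function of $\theta$ over $\mathbb Q$ which equals 1 at 0. The coefficients of $U_j[1]$ lie in $K_j$.
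2. $\sigma_r=S_j$ for all $r$.
3. If $u\in M_j$ and $z$ has level at least $m\ge1$, then $\nu(u^{(k)}(z))\ge T(m)-km$.

**Proof**

Let $F=(t-x)(t-z_3)\cdots(t-z_j)q$ have degree $a$. Then

$$(4.2)\qquad \frac{F(z_2)}{F'(z_2)}=\frac{\theta(1+\theta)}{1+a\theta}\,e+O(e^2).$$

Take $\gamma=z_2$ if $k_2=0$, and $\gamma=z_2+F(z_2)/F'(z_2)$ if $k_2=1$. This proves part 1. Taking $q=(t-\alpha)^r$ gives $\sigma_r\le S_j$.

With this $q$, every $u\in M_j^r$ is $Fh$ for some $h\in\mathcal O[t]$. The condition at $z_2$ says that $h(z_2)=0$ or $h(z_2)=-h'(z_2)F(z_2)/F'(z_2)$. In either case $\nu(h(\alpha))\ge1$, so $\sigma_r\ge S_j$. For $r=0$ the same factorization shows that $u(\alpha+e^ms)$ is divisible by $e^{T(m)}$ in $\mathcal O[s]$. This gives part 3. ■

Hence, if $\varphi$ is normal through $j$,

$$(4.3)\qquad v_j\le S_{j-1},\qquad v_j\le S_j/2,\qquad S_j\le2^{j-1},\qquad \Delta_r\le\Delta_{r+1}\le\Delta_r+S_j .$$

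We write $u_r=U_j[(t-\alpha)^r]$.

**Lemma 4.3**

Let $\varphi$ be normal through $j<n$, and let the next evaluation be $f^{(k)}(z)$, with $z$ of level $v$. Let $r\ge1$.

1. If $k=0$ and $v\ge2$, then $\Delta_r\le rv$.
2. If $k\ge1$ and $v>v_j$, then $\Delta_1\le v_j$.
3. If $2\le v\le v_j$, then $\Delta_r\le(r+1)v$ for $k=1$, and $\Delta_r\le T(v)+(r-1)v$ for $k\ge2$.
4. If $v=1$ and $j\ge3$, then $\Delta_r\le r+j+1$.
5. If $v=1$ and $j=2$, then $\Delta_r\le r+1$ for $k\le2$, and $\Delta_1=0$ for $k\ge3$.

**Proof**

Put $\zeta=z-\alpha$.

1\. The polynomial $U_j[(t-z)(t-\alpha)^i]$ lies in $M_{j+1}^i$, so each $\sigma_i$ increases by at most $v$.

2\. If $k>j$ then $u_{k-j}$ is monic of degree $k$, so $\ell_1=0$. Let $k\le j$. The differences between $z$ and the zeros of $u_1$ have valuations $1,1,v_3,\dots,v_j,v$. Their elementary symmetric function of degree $j+1-k$ is $\lambda u_1/k!$, and it has valuation $S_{j+1-k}$. For $k<j$ this holds because one term dominates. For $k=j$ it holds because $(z-x)+(z-\gamma)$ has valuation 1, by (4.1). Lemma 4.2 with $m=v_{j+1-k}$ gives $\ell_0\ge S_{j-k}$. Hence $\Delta_1\le v_{j+1-k}\le v_j$.

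3\. At least one of $z_3,\dots,z_j$ has level $\ge v$, and at most one has level exactly $v$. For $0\le i\le k$, substitute $t=\alpha+\zeta s$ in $U_j[(t-\alpha)^r(t-z)^{k-i}]$. Up to a non-zero factor from $\kappa$, the result is

$$e^{T(v)+(r+k-i)v}\big(\phi(s)(s-1)^{k-i}+O(e)\big),\qquad \phi(s)=s^a(s-b),$$

with $a\ge1$ and $b\in\kappa$ independent of $i$. So $\ell_r\le T(v)+(r-i)v$ whenever $\phi^{(i)}(1)\ne0$.

For $k=1$, one of $\phi(1),\phi'(1)$ is non-zero, and $\ell_0\ge T(v)-v$. For $k\ge2$, note that $\phi'(1)=0$ implies $\phi''(1)=a+1\neq0$, and use $\ell_0\ge0$.

4\. For $i\ge1$ put

$$(4.4)\qquad m_i(t)=\int_\alpha^t(\tau-\alpha)^{i-1}(\tau-z)^k(\tau-z_2)\,d\tau .$$

If $u\in M_j$ then $m_iu\in M_j^i$ and $\lambda(m_iu)=m_i(z)\lambda u$. By the beta integral, $m_i(z)$ is a non-zero rational multiple of

$$\zeta^{i+k}\Big(\alpha-z_2+\frac{i}{i+k+1}\,\zeta\Big).$$

The last factor has valuation 1 for at least one of $i=r$, $i=r+1$. So $\Delta_r\le r+k+2$, which suffices for $k\le2$.

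For $k\ge3$ let $F=(t-x)(t-z_2)^2(t-z_3)\cdots(t-z_j)(t-\alpha)^r$. All multiples of $F$ lie in $M_j^r$. Let $i$ be the number of zeros of $F$ congruent to $z$ modulo $e^2$, counted with multiplicity. Then $i\le3$, and $\lambda(F\cdot(t-z)^{k-i})$ has valuation $r+j+1-i$.

5\. The polynomials $u_i=(t-x)(t-\gamma_i)(t-\alpha)^i$, $i\ge0$, form a basis of $M_2$. For they are monic of degrees $2,3,\dots$, and $M_2$ has no non-zero member of lower degree.

*Case 1: $(k\ge3)$.* Here $\lambda u_{k-2}=k!$, so $\ell_1=0$.

*Case 2: $(k=2)$.* Here $\ell_0=0$. Let $s\ne0$ and $\beta_i$ be the residues of $\zeta/e$ and $(\gamma_i-\alpha)/e$. Then $\nu(\lambda u_i)=i$ unless

$$(i+2)(i+1)s^2-(i+1)i(1+\beta_i)s+i(i-1)\beta_i=0 .$$

For $i=r-1,r,r+1$ these three quadratics are linearly independent when $\theta=0$. By (4.1) they are always independent, so they have no common zero. Thus $\Delta_i\le i$ for one of these $i$. Since $S_2=2$, (4.3) gives $\Delta_r\le r+1$.

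*Case 3: $(k\le1)$.* If $k_2=0$ or $z_2=x$, then $M_2$ is an ideal. We may then omit the factor $\tau-z_2$ in (4.4), and obtain $\Delta_r\le r+k$.

Otherwise put $a=z_2-x\ne0$ and $b=z_2-\alpha$. Then

$$\gamma_i=z_2+\frac{ab}{b+ia},\qquad u_i'=(i+2)(t-z_2)(t-\alpha)^{i-1}(t-\gamma_i^*),\qquad \gamma_i^*=\alpha+\frac{i}{i+2}\cdot\frac{e(\gamma_i-\alpha)}{b}.$$

For $i\ne l$, (4.1) gives $\nu(\gamma_i-\gamma_l)=2\nu(a)-1$ and $\nu(\gamma_i^*-\gamma_l^*)=1$. Hence each of the sequences $\nu(z-\gamma_i)$ and $\nu(z-\gamma_i^*)$ takes its least value for all but at most one $i$.

Apart from non-zero integers and a factor independent of $i$, $\lambda u_i$ equals $\zeta^i(z-\gamma_i)$ if $k=0$ and $\zeta^i(z-\gamma_i^*)$ if $k=1$. Taking $i=r$ or $i=r+1$ gives $\ell_r-\ell_0\le r+1$. ■

The next theorem plays the part of Theorem 4.3 of Kung and Traub [73].

**Theorem 4.1**

If $n\ge3$ and $p>7\cdot2^{n-4}$, then $\varphi$ is normal through $n-1$.

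**Proof**

Suppose (i) fails. Either the second evaluation repeats the first, or $k_2\ge2$ and the polynomial $(t-x)(t-\alpha)^{k_2-1}$ shows that $\ell_1=0$. In both cases Lemma 4.1 gives $w_r(2)\le2r-1$, and so $p\le3\cdot2^{n-3}$. This is a contradiction.

Now suppose that $\varphi$ is normal through $j\le n-2$ but not through $j+1$. Put $S=S_j$. By Lemma 4.3 and (4.3), either $\Delta_1\le S/2$, or $\Delta_r\le(r+1)S/2$ for all $r\ge1$. (In part 4 of the lemma use $S\ge j+1\ge4$ for $r\ge2$, and $\Delta_1\le S$ for $r=1$.) Hence one of the bounds

$$w_r(j+1)\le2Sr-\tfrac12S,\qquad w_r(j+1)\le\tfrac32Sr+\tfrac12S$$

holds for all $r\ge1$. In both cases Lemma 4.1 gives $p\le2^{n-j-2}\cdot\frac72S\le7\cdot2^{n-4}$, again a contradiction. ■

## 5. NECESSITY OF DIVISIONS

Let $R_j$ be the smallest ring which contains $K_j$ and which, together with any $z$ of positive level, contains all $f^{(k)}(z)$. Every result obtained before the first division after stage $j$ lies in $R_j$.

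**Lemma 5.1**

Let $j=1$, or let $\varphi$ be normal through $j$. Then the residue of any element of $R_j\cap\mathcal O$ is a polynomial in $c_j$, with coefficients rational in $\alpha$ and the other $c_i$.

In particular $R_1$ contains no point of level $\ge2$, and an iteration of order $\ge2$ must divide.

**Proof**

Let $u=t-x$ if $j=1$, and $u=U_j[1]$ otherwise. Then $\partial=\partial_u$ kills $K_j$, and hence the coefficients of $u$. Since $u\equiv(t-\alpha)^j$ modulo $e$, (2.1) shows that $\partial$ acts on residues as $\partial/\partial c_j$.

Consider the set of $g$ for which $\nu(\partial^mg)\to\infty$ as $m\to\infty$. It contains $K_j$, and it is a ring by Leibniz's rule and (2.3). Suppose it contains a point $z$ of positive level. By (2.2), $\partial^m(f^{(k)}(z))$ is an $\mathcal O$-linear combination of products $\prod_l\partial^{m_l}z$ with $m_l\ge1$ and $\sum m_l\ge m-1$. Each factor equals $\partial^{m_l}(z-x)$ and so has positive valuation. For large $m$, each product has either many factors or a factor with large $m_l$. So the set contains $f^{(k)}(z)$, and therefore all of $R_j$.

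Thus the residue of an element of $R_j\cap\mathcal O$ is killed by a power of $\partial/\partial c_j$, which proves the first claim. If $z\in R_1$ had level $\ge2$, then $(z-x)/y_1\in R_1$ would have residue $-1/c_1$. ■

**Lemma 5.2**

Let $j\ge2$, let $\varphi$ be normal through $j+2$, and let $v_{j+1}=S_j=S$. Suppose that stages $j+1$ and $j+2$ contain no division. Put $u=U_{j+1}[1]$ and $H=u'(z_{j+2})/u(z_{j+2})$. Then for every $g\in K_j[y_{j+1},y_{j+2}]$ and every rational number $b\ge0$,

$$(5.1)\qquad \nu\big(g-\alpha-bH(\alpha-z_{j+2})^2\big)\le3S .$$

In particular every point available at the end of stage $j+2$ has level at most $3S$.

**Proof**

The ring $K_j[y_{j+1},y_{j+2}]$ lies in $R_j$, and it contains all results up to the end of stage $j+2$.

The derivation $\partial=\partial_u$ kills $K_{j+1}$, which contains $z_{j+2}$, $H$ and the coefficients of $u$. So $\partial y_{j+2}=u(z_{j+2})$ and $\partial^2y_{j+2}=0$. Hence

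$$\partial^2g=g_2\,u(z_{j+2})^2,$$

where $g_2\in R_j$ is the second derivative with respect to $y_{j+2}$ of a polynomial representing $g$.

The zero $z_{j+1}$ of $u$ has level $S$, its other zeros have lower level, and $v_{j+2}>S$. Therefore

$$\nu(u(\alpha))=2S,\qquad u(z_{j+2})\sim u(\alpha),\qquad H\sim\frac{u'(\alpha)}{u(\alpha)}\sim\frac1{\alpha-z_{j+1}}\sim-\frac{c_1}{y_{j+1}} .$$

From (2.1),

$$\partial^2\alpha=\frac{2u(\alpha)u'(\alpha)}{c_1^2}-\frac{2c_2u(\alpha)^2}{c_1^3}\sim\frac{2Hu(\alpha)^2}{c_1^2},$$

$$\partial^2\big(H(\alpha-z_{j+2})^2\big)=2H(\partial\alpha)^2+2H(\alpha-z_{j+2})\,\partial^2\alpha\sim\frac{2Hu(\alpha)^2}{c_1^2}.$$

Both have valuation $3S$. Suppose (5.1) fails. Applying $\partial^2$ and using (2.3), we obtain $g_2\sim2(1+b)H/c_1^2$, that is,

$$\big(g_2\,y_1^S\big)\cdot\frac{y_{j+1}}{y_1^S}\sim-\frac{2(1+b)}{c_1}.$$

Both factors on the left lie in $R_j$ and have valuation 0. By Lemma 5.1 their residues are polynomials in $c_j$. The product is non-zero and free of $c_j$, so both residues are free of $c_j$.

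But the derivation used in Lemma 5.1 takes $y_{j+1}/y_1^S$ to $U_j[1](z_{j+1})/y_1^S$, which has valuation 0. So the second residue does depend on $c_j$. This is a contradiction. ■

Theorem 4.1 says nothing about the last evaluation, which needs a separate argument.

**Lemma 5.3**

Let $n\ge5$, let $\varphi$ be normal through $n-1$, and let $v_{n-2}=S_{n-3}=S$. If stages $n-2$ and $n-1$ contain no division, then $p\le7S$.

**Proof**

Put $m=v_{n-1}$, so that $S<m\le2S$. Let the last evaluation be $f^{(k)}(z)$, with $z$ of level $v$. We use the notation of Section 4 with $j=n-1$. Suppose $p>7S$. Since $p\le w_1(n)=2S+m+\Delta_1$,

$$(5.2)\qquad \Delta_1>5S-m\ge3S .$$

By Lemma 4.3, each of the following cases contradicts (5.2).

- If $v=1$, then $\Delta_1\le n+1\le3(n-3)\le3S$.
- If $k=0$ and $v\ge2$, then $\Delta_1\le v$, and $v\le3S$ by Lemma 5.2.
- If $k\ge1$ and $v>m$, then $\Delta_1\le m$.
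- If $k\ge1$ and $2\le v\le S$, then $\Delta_1\le\max(2v,T(v))\le3S$.

So $k\ge1$ and $S<v\le m$. If $k\ge2$, then $u_{k-1}$ has exactly $k$ zeros of level $\ge v$, and the levels of its other zeros add up to $2S$. Hence $\nu(\lambda u_{k-1})=2S$, which also contradicts (5.2).

Therefore $k=1$. Now $\Delta_1\le2m$ by Lemma 4.3, so (5.2) gives $3m\ge5S+1$. As $S\ge2$, it follows that

$$(5.3)\qquad 3m-2S>3S,\qquad 2m-1>3S,\qquad 4m-3S>3S .$$

Write $u_1=h(t)(t-z_{n-1})(t-\alpha)$, $X=z-z_{n-1}$ and $Y=\alpha-z_{n-1}$. Then

$$\lambda u_1=h(z)E,\qquad E=2X-Y+\frac{h'(z)}{h(z)}X(X-Y).$$

We have $\nu(h(z))=2S$, and $\ell_0\ge T(S)-S=2S$ by Lemma 4.2. So $\nu(E)\ge\Delta_1>3S$.

Since $h'(z)/h(z)$ has valuation $-S$ and $\nu(X-Y)=v>S$, we have $E=X(2+O(e))-Y$. Thus $\nu(X)=m$, and then $X-Y/2=O(e^{2m-S})$.

The polynomial $h$ differs from $U_{n-2}[1]$ at most in one zero of level 1. So, with $H$ as in Lemma 5.2,

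$$\frac{h'(z)}{h(z)}=H+O(e^{m-2S})+O(e^{-1}),\qquad X(X-Y)=-\frac{Y^2}4+O(e^{4m-2S}).$$

Substituting in $E$ and using (5.3), we find that

$$2X-Y-\tfrac14HY^2=(2z-z_{n-1})-\alpha-\tfrac14H(\alpha-z_{n-1})^2$$

has valuation greater than $3S$. This contradicts (5.1) with $g=2z-z_{n-1}$ and $b=\frac14$. ■

**Theorem 5.1**

Let $\varphi$ use $n\ge2$ evaluations and at most $d\ge1$ divisions. Then

$$p\le\max\,(Q(n,d),\ 7\cdot2^{n-4}).$$

If $\varphi$ evaluates only $f$, then $Q$ may be replaced by $Q_0$.

**Proof**

For $n\le3$ the claim is that $p\le2^{n-1}$, which we know. Let $n\ge4$ and $p>7\cdot2^{n-4}$. By Theorem 4.1, $\varphi$ is normal through $n-1$. For $3\le i\le n-1$ put $\delta_i=S_{i-1}-v_i$, a non-negative integer. Then $S_i=2S_{i-1}-\delta_i$, and by Lemmas 4.1 and 4.2,

$$(5.4)\qquad p\le2S_{n-1}=2^{n-1}-\sum_{i=3}^{n-1}2^{n-i}\delta_i .$$

Since $v_3\ge2$, Lemma 5.1 shows that stage 2 contains a division.

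We claim that if $3\le i\le n-2$ and $\delta_i=0$, then stage $i$ or stage $i+1$ contains a division. Suppose not, and put $S=S_{i-1}\le2^{i-2}$. If $i\le n-3$, Lemma 5.2 gives $v_{i+2}\le3S$, so

$$S_{i+2}\le S+S+2S+3S=7S,\qquad p\le2^{n-i-2}S_{i+2}\le7\cdot2^{n-4}.$$

If $i=n-2$, Lemma 5.3 gives the same bound on $p$. This proves the claim.

There are at most $d-1$ divisions after stage 2. So $\delta_i=0$ for at most $2d-2$ of the indices $3,\dots,n-2$. If $n\ge2d+2$, the sum in (5.4) is therefore at least

$$\sum_{i=2d+1}^{n-2}2^{n-i}=2^{n-2d}-4 .$$

Hence $p\le Q(n,d)$.

If only $f$ is evaluated, the claim holds for $i=n-1$ as well. Suppose it fails, and put $S=S_{n-2}$. If $v_n\le S$, then $p\le S_n\le3S$, because $\prod_{l\le n}(t-z_l)\in M_n$. If $v_n>S$, then $p\le3S$ by Lemma 5.2. But $3S<7\cdot2^{n-4}$. So for $n\ge2d+1$ the sum in (5.4) is at least $2^{n-2d}-2$, and $p\le Q_0(n,d)$. ■

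## 6. OPTIMAL ORDER

Now let $f$ be any member of $D$. Put $\varepsilon=f(x)$ and $N=2^n$. Estimates refer to $x\to\alpha$, with constants depending only on $f$ and $n$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, so that $\varepsilon\asymp x-\alpha$. We may suppose that the values of $f$ obtained so far are non-zero, since otherwise the program has returned $\alpha$.

We use three standard devices.

(a) *The divisions of one stage can be merged into one.* Carry each result as a numerator and a denominator, and at the end of the stage invert the product of the denominators (Montgomery [87]). This multiplies the number of operations by at most a constant.

(b) *A reciprocal which can be predicted needs no division* (compare Strassen [73]). If $b$ is known and $\delta=1-ab=O(\varepsilon)$, then

$$b\prod_{i=0}^{n-1}\big(1+\delta^{2^i}\big)=\frac{1+O(\varepsilon^N)}{a}.$$

(c) *Neither does the zero of a nearly linear polynomial.* Suppose a real polynomial $\Phi$ satisfies $\Phi(t)=t-a+O(\varepsilon h)$ on the complex disc $|t-a|\le3|h|$. The real numbers $a$ and $h$ need not be known, but we must have a starting point within $|h|$ of $a$. By Cauchy's estimates, $\Phi'=1+O(\varepsilon)$ and $\Phi''=O(\varepsilon/h)$ for $|t-a|\le2|h|$. A Newton step, with $1/\Phi'$ computed by (b), turns an error $\delta h$ into $O(\varepsilon\delta^2+\varepsilon^N)h$. So $n+1$ steps give the zero near $a$ with error $O(\varepsilon^Nh)$.

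**Lemma 6.1**

For $n\ge2$ and $d\ge1$ there is an iteration of order at least $Q_0(n,d)$ which uses $n$ values of $f$ and at most $d$ divisions.

**Proof**

We may assume $2d\le n$. Call the index $j$ *displaced* if $2d<j<n$. In this section $v_j$ and $S_j=v_1+\dots+v_j$ denote the integers given by $v_1=v_2=1$ and, for $j\ge3$,

$$v_j=S_{j-1}-1\ \text{ if $j$ is displaced},\qquad v_j=S_{j-1}\ \text{ otherwise}.$$

Then $S_n=Q_0(n,d)$.

*The iteration.* Let $z_1=x$, $z_2=x+\varepsilon$ and $y_j=f(z_j)$. Put

$$\rho=\frac{\varepsilon}{y_2-y_1},\qquad \mu=\frac{y_1^2}{2y_1^2+y_2^2},\qquad \xi_2=z_2-\rho y_2 .$$

Thus $\rho f'(\alpha)=1+O(\varepsilon)$, $\mu\asymp1$, and $\xi_2$ is the iterate (1.1). For $j\ge3$ let

$$(6.1)\qquad z_j=\xi_{j-1}+\eta_j,\qquad \eta_j=\begin{cases}\mu\rho\,y_{2d}\,\varepsilon^{v_j-v_{2d}}&\text{if $j$ is displaced,}\\ 0&\text{otherwise.}\end{cases}$$

Given numbers $r_{il}=(1+O(\varepsilon^N))/(z_i-z_l)$, form

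$$(6.2)\qquad L_j(t)=\sum_{i\le j}y_i\prod_{l\le j,\ l\ne i}(t-z_l)\,r_{il}.$$

Let $\xi_j$ be the result of applying (c) to $\rho L_j$, starting from $z_j$. The output is $\xi_n$.

*The order.* Put $e_j=z_j-\alpha$. We show by induction on $j\ge2$ that

$$(6.3)\qquad e_j=O(\varepsilon^{v_j-v_{j-1}}e_{j-1}),\quad\text{and}\quad e_j=\eta_j(1+O(\varepsilon))\ \text{ if $j$ is displaced},$$

$$(6.4)\qquad z_i-z_j\asymp e_i\quad\text{for } i<j,$$

$$(6.5)\qquad \xi_j-\alpha=O(\varepsilon^{S_{j-1}}e_j).$$

For $j=2$ the first two statements are clear, and the third is the error formula for a secant step.

Let $j\ge3$. If $j$ is not displaced, (6.3) is (6.5) for $j-1$. If $j$ is displaced, then $e_{j-1}\asymp e_{2d}\varepsilon^{v_{j-1}-v_{2d}}$. So $\xi_{j-1}-\alpha=O(\varepsilon\eta_j)$, and (6.3) again follows.

If $v_j>v_{j-1}$, then $e_j=O(\varepsilon e_i)$ for all $i<j$, which gives (6.4). The only other case is $d=1$, $j=3<n$. There (6.4) follows from $|\mu y_2|\le\frac12\min(|y_1|,|y_2|)$.

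Let $I_j$ be the polynomial interpolating $f$ at $z_1,\dots,z_j$. On the complex disc $|t-\alpha|\le5|e_j|$ we have $t-z_l=O(e_l)$ for $l\le j$. By (6.4), each factor $(t-z_l)r_{il}$ in (6.2) is bounded there, and so is $y_ir_{ij}$ for $i<j$. Hence every term of (6.2) is $O(e_j)$, and on this disc

$$(6.6)\qquad L_j-I_j=O(\varepsilon^Ne_j),\qquad f-I_j=O(e_1\cdots e_j)=O(\varepsilon^{S_{j-1}}e_j).$$

So (c) applies with $a=\alpha$ and $h=e_j$, and it yields (6.5). In particular $\xi_n-\alpha=O(\varepsilon^{S_n})$.

*The divisions.* By (a) we may divide freely in stages $2,4,\dots,2d$. We compute $\rho$ and $\mu$ in stage 2. In an even stage $j\le2d$ we compute $r_{il}$ exactly for $i,l\le j$. If $j<2d$, we go on to find $z_{j+1}$ and its reciprocal differences from the earlier points. So stage $j+1$ needs no division.

It remains to provide for the indices above $2d$. Put $\hat z_i=z_i$ for $i\le2d$, and $\hat z_l=\xi_{2d}+\eta_l$ for $2d<l\le n$. These points are all known in stage $2d$, and they are distinct by the estimates just used for (6.4). We compute all $1/(\hat z_i-\hat z_l)$ in that stage. For $i<l$ and $l>2d$,

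$$z_i-z_l=(\hat z_i-\hat z_l)(1+O(\varepsilon)).$$

Indeed, if $i>2d$, both differences are $\eta_i(1+O(\varepsilon))$. If $i\le2d$, use (6.4) and $z_l-\hat z_l=\xi_{l-1}-\xi_{2d}=O(\varepsilon e_i)$. So (b) supplies all the remaining $r_{il}$. ■

The last lemma evaluates $f'$ at a specially chosen point, in the manner of Jarratt [66] and Brent [75].

**Lemma 6.2**

For $n\ge3$, one evaluation of $f'$ can be appended to the iteration of Lemma 6.1 so as to give order at least $2Q_0(n,d)$, with no further division.

**Proof**

Write $L,I,\xi$ for $L_n,I_n,\xi_n$, and put

$$W(t)=(t-z_n)\prod_{i<n}(t-z_i)\,r_{ni},\qquad \Psi(t)=\tfrac12\big(W(t)+(t-\xi)W'(t)\big).$$

The index $n$ is not displaced, so $2v_n=S_n$ and $e_n=O(\varepsilon e_i)$ for $i<n$. On the disc $|t-\alpha|\le5|e_n|$ we therefore have

$$W=(t-z_n)(1+O(\varepsilon)),\qquad W'=1+O(\varepsilon),\qquad \Psi=t-\tfrac12(z_n+\xi)+O(\varepsilon e_n).$$

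Use (c) to find $z$ with $\Psi(z)=O(\varepsilon^N)$. Evaluate $f'(z)$, and use (b) to compute

$$b=\frac{f'(z)-L'(z)}{W'(z)}\,\big(1+O(\varepsilon^N)\big).$$

We have $f=I+AWG$, where $A=O(\varepsilon^{S_{n-1}})$ does not depend on $t$, and the divided difference $G(t)=f[z_1,\dots,z_n,t]$ has bounded derivatives. By (6.6), $L'(z)-I'(z)=O(\varepsilon^N)$. By the choice of $z$, $W(z)/W'(z)=\xi-z+O(\varepsilon^N)$. Hence

$$b=A\big(G(z)+(\xi-z)G'(z)\big)+O(\varepsilon^N)=A\big(G(\alpha)+O(\varepsilon^{S_n})\big)+O(\varepsilon^N),$$

because $(\xi-z)^2$ and $\xi-\alpha$ are both $O(\varepsilon^{S_n})$. Since $N\ge2S_n$,

$$(L+bW)(\alpha)=\big(b-AG(\alpha)\big)W(\alpha)+O(\varepsilon^N)=O(\varepsilon^{2S_n}).$$

As $b=O(\varepsilon)$, device (c) applies to $\rho(L+bW)$. Its result is $\alpha+O(\varepsilon^{2S_n})$. ■

Each stage of these iterations makes $O(n)$ Newton steps, at a cost of $O(n^2)$ operations each. The total number of operations is $O(n^4)$.

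Note that $2Q_0(n-1,d)=Q(n,d)$ for $n\ge4$, and that $Q_0(n,d)=Q(n,d)$ for $n=2,3$. Also $Q(n,d)\ge Q_0(n,d)\ge7\cdot2^{n-4}$ when $d\ge2$. Theorem 5.1 and Lemmas 6.1 and 6.2 now give our main result.

**Theorem 6.1**

Let $n\ge2$.

1. If $d\ge2$, then
$$P(n,d)=\min\,(2^{n-1},\ 2^{n-1}-2^{n-2d}+4),$$
$$P_0(n,d)=\min\,(2^{n-1},\ 2^{n-1}-2^{n-2d}+2).$$
2. If $d=1$, then
$$Q(n,1)\le P(n,1)\le\max(Q(n,1),\,7\cdot2^{n-4}),$$
$$Q_0(n,1)\le P_0(n,1)\le\max(Q_0(n,1),\,7\cdot2^{n-4}).$$

Since $7\cdot2^{n-4}<2^{n-1}$, and since at least one division is needed by Lemma 5.1, we obtain

**Corollary 6.1**

For $n\ge3$, the least number of divisions in a rational $n$-evaluation iteration without memory of order $2^{n-1}$ is $\lceil n/2\rceil-1$. If only $f$ is evaluated, it is $\lfloor n/2\rfloor$. For $n=2$ it is 1 in both cases.
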